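\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\bmax}{\beta_{\max}}

\title{What robust estimation algorithms pay\\ for not knowing the corruption level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrupt samples do not announce their number. Jain, Orlitsky, and Ravindrakumar showed that a robust estimation algorithm can do without this number if it is run at many corruption levels and its answers are reconciled. Their efficient method triples the error, and needs all runs above the true level to succeed at once. We reduce both costs and prove matching lower bounds. Using only pairwise distances, the factor $3$ drops to $2/(1-e^{-2})\approx2.313$, deterministically in every normed space and in expectation in every metric space. No method that selects or averages the answers does better in general. For $n$ adversarially corrupted samples, the failure probability $\delta$ of a deterministic algorithm need not grow at all, provided the error bound is evaluated at a level higher by order $1/\sqrt{n\log(1/\delta)}$. This order is necessary, and we determine the confidence lost with a smaller shift. In particular, some problems can be solved with probability $0.99$ at every known level, yet to within a constant factor only with vanishing probability when the level is unknown.
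\end{abstract}

\section{Motivation}

Robust statistics asks what can be learned when a fraction $\alpha$ of the samples is corrupt~\cite{Hub64}. Efficient algorithms now exist for high-dimensional Gaussians~\cite{DKK16,LRV16}, for data arriving in batches~\cite{QV18}, and for many other problems. Typically they take an input $\beta$, have error at most $f(\beta)$ with probability $1-\delta$ if $\beta\ge\alpha$, and promise nothing if $\beta<\alpha$. Since $f$ increases, the user would like to enter $\beta=\alpha$, but seldom knows it.

Jain, Orlitsky, and Ravindrakumar~\cite{JOR22} gave a remedy that works for any metric loss. Run the algorithm for all $\beta$ in a grid, and reconcile the answers by solving a geometric puzzle that they named after the AirTag. Their first solution multiplies the error by $2$, which is optimal, but it must find a point common to several balls. Their second needs only the distances between the answers, and multiplies the error by $3$.

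Both solutions belong to the family of Lepski's method~\cite{Lep91,GN97}, which was applied to unknown variance in~\cite{Cat12,Min18} and to unknown corruption in~\cite{CD19,DM22}. The factor $3$ appears in~\cite{DM22}, and $3+\varepsilon$ in~\cite{Min18}. We know of no smaller factor obtained from pairwise distances in general spaces.

The remedy has a second cost. The puzzle assumes that \emph{all} runs with $\beta\ge\alpha$ are accurate, whereas each is guaranteed only with probability $1-\delta$. A union bound over a geometric grid raises the failure probability to order $\delta\log(1/\alpha)$, which says nothing when $\delta$ is fixed and $\alpha$ is small. For a particular algorithm one may be able to lower $\delta$ cheaply, or to find one event on which all runs succeed. A universal method cannot count on either.

This paper reduces both costs. Let
\[
\kappa:=\frac{2}{1-e^{-2}}=2.313\ldots
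\qquad\text{and}\qquad
\tau:=\frac1n\left\lceil 2\sqrt{\frac{n}{\ln(1/\delta)}}\,\right\rceil,
\]
where $n$ is the number of samples. We show that pairwise distances suffice for factor $\kappa$, and that $\kappa$ is optimal among all methods that select or average the answers. In Euclidean spaces, a single pass over the answers achieves factor $2$. We then convert any deterministic algorithm that is robust to adversarial corruption into one that does not know $\alpha$ and has error at most
\[
c\cdot f(\alpha+2\tau)\qquad\text{with the same $n$ and the same probability $1-\delta$,}
\]
where $c$ is the factor of the puzzle solution used. The shift $\tau$ has the optimal order. If only a multiplicative increase in $\alpha$ is allowed, then for $\alpha\ll\tau$ the failure probability grows by a factor of order $\log\frac{\tau}{\alpha+1/n}$, and this too is optimal.

The closest earlier work on confidence is by Cherapanamjeri and Lee~\cite{CL24}, whose idea of turning unused robustness into confidence through isoperimetry we use. They bound the failure probability of a run with $\beta>\alpha$ by $2e^{-n(\beta-\alpha)^2}$. This improves on $\delta$ once $\beta-\alpha$ exceeds $\sqrt{\ln(2/\delta)/n}$, about $\ln(1/\delta)$ times the threshold found here. Costs of not knowing $\alpha$ were previously shown for the squared-error risk of pointwise density estimation~\cite{LG19} and for the length of confidence intervals~\cite{LG24}. Our lower bounds concern point estimates at a given confidence, the setting in which the remedy of~\cite{JOR22} is applied.

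Section~\ref{sec:airtag} gives the new puzzle solutions and proves their optimality. Section~\ref{sec:app} applies them to robust estimation without losing confidence. Section~\ref{sec:limits} treats randomized algorithms and proves the statistical lower bounds.

\section{AirTag}\label{sec:airtag}

In the puzzle of~\cite{JOR22}, a tracker reports the position of a lost item at several precisions. The coarse reports are as accurate as they claim, the fine ones may be arbitrary, and we are not told where the change occurs.

Formally, $(\cM,d)$ is a metric space, $\cB$ is a finite set of reals, and $f:\cB\to[0,\infty)$ is non-decreasing. The input is a point $x_\beta\in\cM$ for each $\beta\in\cB$. Call $(x,\alpha)\in\cM\times\cB$ \emph{consistent} with the input if $d(x,x_\beta)\le f(\beta)$ for all $\beta\ge\alpha$. An estimator $\hat x$ has \emph{approximation factor} $c$ if $d(\hat x,x)\le c f(\alpha)$ for every input and every consistent pair. For a randomized estimator we require $\E\, d(\hat x,x)\le cf(\alpha)$.

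Let $\beta_0$ be the least element of $\cB$ such that
\[
d(x_\beta,x_\gamma)\le f(\beta)+f(\gamma)\qquad\text{for all }\beta,\gamma\ge\beta_0 .
\]
The report $x_{\beta_0}$ can be off by nearly $3f(\alpha)$, but only when $f(\alpha)$ is barely larger than $f(\beta_0)$. In that case a slightly coarser report is accurate. This suggests retreating by a random amount, much as one randomizes the threshold in ski rental~\cite{KMMO94}.

Draw $U$ uniformly from $[e^{-2},1]$, and let $\tilde\beta$ be the largest $\beta\in\cB$ with $f(\beta)\le f(\beta_0)/U$. When $\cM$ is a convex subset of a normed space, also define the deterministic average $\bar x:=\sum_{\beta\in\cB}\Pr(\tilde\beta=\beta)\,x_\beta$. The distribution of $\tilde\beta$ is explicit, and depends on the input only through pairwise distances.

\begin{Theorem}\label{thm:kappa}
In every metric space, $x_{\tilde\beta}$ has approximation factor $\kappa$. In every convex subset of a normed space, so does $\bar x$.
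\end{Theorem}
\begin{proof}
Let $(x,\alpha)$ be consistent. The triangle inequality through $x$ gives $\beta_0\le\alpha$, and $U\le1$ gives $\beta_0\le\tilde\beta$. If $\tilde\beta\ge\alpha$, then $d(x_{\tilde\beta},x)\le f(\tilde\beta)$. Otherwise $Uf(\alpha)>f(\beta_0)$, and
\[
d(x_{\tilde\beta},x)\le d(x_{\tilde\beta},x_\alpha)+d(x_\alpha,x)\le f(\tilde\beta)+2f(\alpha).
\]
In both cases,
\[
d(x_{\tilde\beta},x)\le \frac{f(\beta_0)}U+2f(\alpha)\,\ind\{Uf(\alpha)>f(\beta_0)\}.
\]
If $f(\alpha)=0$, the right side vanishes. Otherwise, since $U$ has density $\kappa/2$ on $[e^{-2},1]$, we have $\E[1/U]=\kappa$ and
\[
\E\,d(x_{\tilde\beta},x)\le\kappa f(\beta_0)+2f(\alpha)\cdot\frac\kappa2\Bigl(1-\frac{f(\beta_0)}{f(\alpha)}\Bigr)=\kappa f(\alpha).
\]
Finally, $\|\bar x-x\|\le\E\|x_{\tilde\beta}-x\|$ by convexity.
\end{proof}

In an abstract metric space, the only points at hand are the reports. In a normed space one can also form their affine combinations, whose weights sum to one and may be negative. The next theorem shows that these cannot beat $\kappa$, whatever computation is used to choose them. It also shows that randomizing or averaging was needed to get below $3$.

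\begin{Theorem}\label{thm:kappalb}
For every $c<\kappa$, there are a finite-dimensional normed space, $\cB$, and $f$ for which no estimator, randomized or not, that outputs an affine combination of the $x_\beta$ has approximation factor $c$. For deterministic estimators that output one of the $x_\beta$, the same holds for every $c<3$.
\end{Theorem}
\begin{proof}
Let $\cB=\{0,\dots,m\}$ and $f(i)=f_i:=e^{2i/m}$. Use the maximum norm, with coordinates indexed by the pairs $(l,S)$, where $0\le l\le m+1$ and $S\subseteq\cB$. For $i,j\in\cB$ define
\[
x_i(l,S):=\begin{cases}
-f_i& i\notin S,\\
f_i& i\in S,\ i<l,\\
f_i-2f_l& i\in S,\ i\ge l,
\end{cases}
\qquad\qquad
z_j(l,S):=-2f_j\,\ind\{l=j\}.
\]
Every coordinate of $x_i$ lies in $[-f_i,f_i]$. For $i\ge j$, the coordinate $(j,S)$ of $x_i-z_j$ is $f_i$ or $2f_j-f_i$, which also lies in that interval. Hence every pair $(z_j,j)$ is consistent.

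Let $y=\sum_iw_ix_i$ with $\sum_iw_i=1$, write $w_i^+=\max\{w_i,0\}$, and take $S=\{i:w_i>0\}$. The coordinates $(m+1,S)$ and $(j,S)$ of $y-z_j$ are
\[
\sum_i|w_i|f_i\qquad\text{and}\qquad\sum_i|w_i|f_i+2f_j\Bigl(1-\sum_{i\ge j}w_i^+\Bigr).
\]
Since $\sum_iw_i^+\ge1$, the equations $\sum_{i\ge j}p_i=\min\{1,\sum_{i\ge j}w_i^+\}$, $j\in\cB$, define a probability vector $p$, and $p_i\le w_i^+$. Taking the larger of the two coordinates,
\begin{equation}\label{eq:game}
\frac{\|y-z_j\|}{f_j}\ge\sum_ip_i\Bigl(\frac{f_i}{f_j}+2\cdot\ind\{i<j\}\Bigr).
\end{equation}
The weights $\pi_j:=(f_j-f_{j-1})/(e^2-1)$, $1\le j\le m$, sum to one. With $a:=m(1-e^{-2/m})\le2$, every $i$ satisfies
\[
\sum_{j=1}^m\pi_j\Bigl(\frac{f_i}{f_j}+2\cdot\ind\{i<j\}\Bigr)=\frac{af_i+2(e^2-f_i)}{e^2-1}\ge\frac{ae^2}{e^2-1}=\frac a2\,\kappa .
\]
Thus $\sum_j\pi_j\|y-z_j\|/f_j\ge a\kappa/2$ for every $y$. If $y$ is random, take expectations. It follows that $\E\|y-z_j\|\ge(a\kappa/2)f_j$ for some $j$, and $a\to2$ as $m\to\infty$.

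For the second claim, let $y=x_i$, so that $p_i=1$. If $i<m$, then~\eqref{eq:game} with $j=i+1$ gives ratio at least $2+e^{-2/m}$, which tends to $3$. If $i=m$, then $j=0$ gives ratio at least $e^2>3$.
\end{proof}

Particular norms allow more. In an inner-product space, factor $2$ can be reached without finding a common point of the balls. One pass of the classical method of successive projections~\cite{GPR67} suffices, provided it runs from fine to coarse. Start at the report with the smallest $\beta$. For each later $\beta$ in increasing order, move straight toward $x_\beta$ until the distance to it is at most $f(\beta)$. Let $x^*$ be the final point.

\begin{Lemma}\label{lem:hilbert}
In every convex subset of an inner-product space, $x^*$ has approximation factor $2$.
\end{Lemma}
\begin{proof}
Let $(x,\alpha)$ be consistent. After step $\alpha$, the current point is within $f(\alpha)$ of $x_\alpha$, hence within $2f(\alpha)$ of $x$. Each later step is the projection onto a ball containing $x$. Projections onto convex sets are non-expansive and this one fixes $x$, so the distance to $x$ does not increase.
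\end{proof}

This takes $\cO(|\cB|)$ vector operations. The factor is optimal, because~\cite[Lemma 2]{JOR22} shows that no estimator has factor below $2$ even on the real line.

\section{Robustness applications}\label{sec:app}

An unknown distribution $P$ from a known family has a parameter $x=x(P)\in\cM$. A \emph{level} is a multiple of $1/n$ in $[0,\bmax]$, where $\bmax\le1$ is itself such a multiple. At level $\alpha$, an adversary sees $n$ independent samples from $P$ and replaces at most $\alpha n$ of them. We assume throughout that the sets below are measurable, as is automatic for countable sample spaces.

A deterministic algorithm is \emph{$(f,\delta)$-robust} if for every level $\beta$, every $P$, and every adversary of level $\beta$, its output $x_\beta$ on input $\beta$ satisfies $d(x_\beta,x)\le f(\beta)$ with probability at least $1-\delta$. Here $f$ is known and non-decreasing, and $0<\delta<1$. For any real $t\ge0$, we write $f(t)$ for the value of $f$ at the largest level not exceeding $t$.

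A run with $\beta>\alpha$ has robustness to spare. We show that each spare $\tau$ halves its failure probability. For a set $F$ of sequences of length $n$, let $F^k$ be the set of sequences within Hamming distance $k$ of $F$. The following inequality is an instance of the standard entropy method~\cite{BLM13}.

\begin{Lemma}\label{lem:iso}
For every product probability measure $\mu$, integer $r\ge1$, and set $F$ with $\mu(F)>0$,
\[
r^2\,\mu(F)\,\ln\frac1{\mu(F^r)}\le 2n\,\mu(F^r).
\]
\end{Lemma}
\begin{proof}
Let $\phi(z):=\max\{r-\operatorname{dist}(z,F),0\}$, and write $\Ent(Y)=\E[Y\ln Y]-\E Y\ln\E Y$. Since $\phi$ equals $r$ on $F$ and vanishes outside $F^r$, Jensen's inequality gives
\[
\Ent(\phi^2)\ge\E[\phi^2]\ln\frac1{\mu(F^r)}\ge r^2\mu(F)\ln\frac1{\mu(F^r)} .
\]
Entropy is sub-additive under product measures~\cite[Chapter 4]{BLM13}: $\Ent(\phi^2)\le\sum_{i=1}^n\E\,\Ent_i(\phi^2)$, where the subscript $i$ means that only the $i$th coordinate is random. Fix the other coordinates, and let $b$ be the maximum of $\phi$ over the $i$th. If $b>0$, then
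\[
\Ent_i(\phi^2)\le\E_i\Bigl[\phi^2\ln\frac{\phi^2}{b^2}-\phi^2+b^2\Bigr]\le2\,\E_i(b-\phi)^2 .
\]
The first inequality is $a\ln(a/b^2)-a+b^2\ge0$ for $a=\E_i\phi^2$. The second holds because for $u\in[0,1]$,
\[
u^2\ln u^2-u^2+1=\int_u^14v\ln\frac1v\,dv\le\int_u^14(1-v)\,dv=2(1-u)^2.
\]
The bound $\Ent_i(\phi^2)\le2\E_i(b-\phi)^2$ is trivial if $b=0$. Now $0\le b-\phi\le1$ everywhere, and $b=\phi=0$ outside $F^r$. Hence $\Ent(\phi^2)\le2n\mu(F^r)$.
\end{proof}

\begin{Lemma}\label{lem:halve}
At level $\alpha$, an $(f,\delta)$-robust algorithm with input $\beta\ge\alpha$ has error above $f(\beta)$ with probability at most $\delta\cdot2^{-\lfloor(\beta-\alpha)/\tau\rfloor}$.
\end{Lemma}
\begin{proof}
Fix $P$, let $\mu=P^n$, and let $F$ be the set of data sequences on which $d(x_\beta,x)>f(\beta)$. An adversary of level $\beta$ can move every sequence of $F^{\beta n}$ into $F$, so $\mu(F^{\beta n})\le\delta$. Let $r=\tau n$, so that $r^2\ln(1/\delta)\ge4n$. Whenever $k+r\le\beta n$, Lemma~\ref{lem:iso} applied to $F^k$ gives $\mu(F^k)\le\mu(F^{k+r})/2$. The failure probability at level $\alpha$ is at most $\mu(F^{\alpha n})$, and the halving applies $\lfloor(\beta-\alpha)/\tau\rfloor$ times.
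\end{proof}

We can now state the conversion. In it, $c$ is the factor of any puzzle solution. Thus $c=\kappa$ in normed spaces and $c=2$ in inner-product spaces, both efficiently, while the intersection rule of~\cite{JOR22} gives $c=2$ in every metric space. With the randomized rule $x_{\tilde\beta}$, we get $c=\kappa$ in every metric space, and ``error'' means the average over $U$ for the given data.

\begin{Theorem}\label{thm:main}
Any $(f,\delta)$-robust algorithm can be converted into estimators that use the same $n$ samples, are not given the level, and satisfy the following at every level $\alpha$.
\begin{enumerate}
\item[(a)] For any chosen $\theta\ge1$, the error is at most $c\cdot f\bigl(\theta(\alpha+2\tau)\bigr)$, except with probability $\delta$.
\item[(b)] For any chosen $\theta\ge2$, the error is at most $c\cdot f(\theta\alpha)$, except with probability
\[
\delta\,\bigl(2+\log_\theta\Lambda\bigr),\qquad\text{where }\Lambda:=\frac{\alpha+\tau}{\alpha+1/n}.
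\]
\end{enumerate}
Each runs the algorithm at most $2+\log_\theta n$ times if $\theta>1$, and at most $1+1/\tau$ times if $\theta=1$.
\end{Theorem}
\begin{proof}
Let $r=\tau n$. In each part we choose integers $k_1<k_2<\cdots$, and let $\cB$ consist of $\bmax$ and all $k_i/n$ below it. We run the algorithm for each $\beta\in\cB$ and solve the puzzle. If all runs with $\beta\ge\alpha'$ succeed, for some $\alpha'\in\cB$, then $(x,\alpha')$ is consistent and the error is at most $cf(\alpha')$.

(a) Take $k_1=r$ and $k_{i+1}=\lfloor\theta k_i\rfloor+r$. Since $k_i\ge\max\{ir,\theta^{i-1}\}$, the number of runs is as stated. Let $\alpha'$ be the least element of $\cB$ that is at least $\alpha+\tau$, or $\bmax$ if there is none. Either $\alpha'$ is the least element of $\cB$, or its predecessor is below $\alpha+\tau$. In both cases $\alpha'\le\theta(\alpha+\tau)+\tau$. Suppose that $s\ge0$ elements of $\cB$ lie in $[\alpha',\bmax)$. The $i$th of them is at least $\alpha+i\tau$, and $\bmax\ge\alpha+s\tau$. By Lemma~\ref{lem:halve}, some run with $\beta\ge\alpha'$ fails with probability at most
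\begin{equation}\label{eq:sum}
\delta\Bigl(\sum_{i=1}^s2^{-i}+2^{-s}\Bigr)=\delta .
\end{equation}

(b) Take $k_1=0$ and $k_{i+1}=\lfloor\theta(k_i+1)\rfloor$. Then $k_{i+1}+1\ge\theta(k_i+1)$, which bounds the number of runs. Let $\alpha'$ be the least element of $\cB$ that is at least $\alpha$. If $\alpha=0$ then $\alpha'=0$, and otherwise its predecessor is at most $\alpha-1/n$. So $\alpha'\le\theta\alpha$. At most $1+\log_\theta\Lambda$ of the $k_i$ lie in $[\alpha n,\alpha n+r)$, and each of these runs fails with probability at most $\delta$. From $\alpha n+r$ onward, $k_{i+1}\ge2k_i\ge k_i+r$. By~\eqref{eq:sum}, those runs and the one at $\bmax$ together contribute at most $\delta$.
\end{proof}

The shift is usually negligible. Suppose, for example, that an algorithm estimates the mean of a $D$-dimensional Gaussian in $\ell_2$ distance with $\delta\le1/2$ and
\[
f(\beta)=K\Bigl(\beta\sqrt{\ln(1/\beta)}+\sqrt{(D+\ln(1/\delta))/n}\Bigr).
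\]
Then $f(\alpha+2\tau)\le\bigl(1+\cO(\sqrt{\log n/D})\bigr)f(\alpha)$. For $D\gg\log n$, part (a) with $\theta=1$ and Lemma~\ref{lem:hilbert} give error $(2+o(1))f(\alpha)$ at the original confidence. For distributions learned in total variation distance, from single samples or from batches, $\bar x$ is an explicit mixture of the computed distributions, and its error is at most $2.314\,f(\alpha+2\tau)$.

\section{Extensions and limitations}\label{sec:limits}

Theorem~\ref{thm:main}(a) extends to randomized algorithms whose coins are hidden from the adversary, with $c=2$ and failure probability $4\delta$ for $\delta<1/4$. In the proof of Lemma~\ref{lem:halve}, let $F$ be the set of sequences on which the run fails with probability above $1/3$. Then $\mu(F^{\beta n})\le3\delta$, and the argument applies with $3\delta$ in place of $\delta$, also in the definition of $\tau$. Repeat each run $\cO(\log(|\cB|/\delta))$ times on the same data, and let $K_\beta$ be the set of points within $f(\beta)$ of more than half of its outputs. For data outside $F$, Hoeffding's inequality gives $x\in K_\beta$ except with probability $\delta/|\cB|$. Two majorities share an output, so $K_\beta$ has diameter at most $2f(\beta)$. As in~\cite{JOR22}, output a point of $\bigcap_{\beta\ge\beta'}K_\beta$ for the least $\beta'$ that makes this set non-empty. If $x\in K_\beta$ for all $\beta\ge\alpha'$, that point and $x$ both lie in $K_{\alpha'}$.

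The shift $\tau$, on the other hand, cannot be removed, even by an estimator designed for the problem at hand. To show this we build a problem with one null hypothesis and $m$ alternatives at widely separated scales. Null data imitate each alternative with probability about $\delta$. An algorithm that knows the level needs to worry about only one of these imitations, while one that does not must worry about all $m$. The next lemma gives the resulting cost. Think of $S$ as the set of imitated alternatives.

\begin{Lemma}\label{lem:amb}
Let $S\subseteq\{1,\dots,m\}$ contain each index independently with probability $\eta$. Let $a_0,\dots,a_m$ be non-negative functions of $S$ whose sum is at most $1$, and let $\rho_1,\dots,\rho_m>0$. If $\E[1-a_0(S)]\le\epsilon$ and $\rho_j\,\E[1-a_j(S\cup\{j\})]\le\epsilon$ for all $j\ge1$, then
\[
\epsilon\ge\frac{\eta m}{1+\eta\sum_j1/\rho_j}.
\]
\end{Lemma}
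\begin{proof}
Rearrange
\[
\epsilon\ge\E[1-a_0(S)]\ge\sum_{j=1}^m\E\bigl[a_j(S)\ind\{j\in S\}\bigr]=\eta\sum_{j=1}^m\E\,a_j(S\cup\{j\})\ge\eta\sum_{j=1}^m\Bigl(1-\frac\epsilon{\rho_j}\Bigr).\qedhere
\]
\end{proof}

The imitations must remain rare after the adversary has acted. For this we need tail events that grow slowly below the scale $\tau$, and the binomial distribution provides them.

\begin{Lemma}\label{lem:bin}
Let $\delta\le1/2$, let $N\sim\operatorname{Bin}(n,1/2)$, and let $w$ be an integer with $1\le w\le\tau n/64$. Then $w\le n/8$, and some integer $h\ge1$ satisfies $\Pr(N\le h)>\delta/3$ and $\Pr(N<h+w)\le\delta$.
\end{Lemma}
\begin{proof}
Let $L=\ln(1/\delta)\ge\ln2$ and $\Delta=\sqrt{nL/2}+2w$. Since $\tau n\ge64$, we have $\tau n\le4\sqrt{n/L}$, so $w\le\sqrt{n/L}/16$ and
\[
w\Delta\le\frac n{16\sqrt2}+\frac n{128L}\le\frac n8.
\]
In particular $w,\Delta\le n/8$. Let $t$ be the least integer with $\Pr(N\le t)>\delta$, and let $h=t-w$. Then $\Pr(N<h+w)\le\delta$. By Hoeffding's inequality $t\ge n/2-\sqrt{nL/2}$, so $t-2w\ge n/2-\Delta>0$. For $t-2w<i\le t$,
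\[
\frac{\Pr(N=i-1)}{\Pr(N=i)}=\frac i{n-i+1}\ge\frac{n/2-\Delta}{n/2+\Delta}\ge1-\frac{4\Delta}n .
\]
Since $(1-4\Delta/n)^w\ge1/2$, we get $\Pr(N=i)\le2\Pr(N=i-w)$ for $h<i\le t$. Summing gives $\delta<\Pr(N\le t)\le3\Pr(N\le h)$.
\end{proof}

The construction makes the imitations nearly perfect by using Shamir's secret sharing~\cite{Sha79}: the values of a uniformly random polynomial of degree below $h$ over a finite field, at $h$ or fewer distinct points, are independent and uniform.

\begin{Theorem}\label{thm:lb}
Let $\delta\le1/2$, let $C,m\ge1$ be integers, and let $\alpha\ge0$ be a multiple of $1/n$ with
\[
128\,(100C)^m\,(\alpha+1/n)\le\tau .
\]
There is a finite family of distributions with a real parameter such that:
\begin{enumerate}
\item[(i)] some algorithm is $(f,\delta)$-robust with $f(\beta)=\beta$ at all levels;
\item[(ii)] for every estimator that is not given the level, randomized or not, there are a level $\alpha'\in[\alpha,\tau]$, a distribution, and an adversary under which the error exceeds $C\alpha'$ with probability at least $m\delta/(4+m\delta)$.
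\end{enumerate}
\end{Theorem}
\begin{proof}
Let $s_j=(\alpha n+1)(100C)^j$ for $0\le j\le m$. Apply Lemma~\ref{lem:bin} with $w=2s_m$ to obtain $h$, and put $\eta=\Pr(N\le h)\in(\delta/3,\delta]$. For $1\le j\le m$, choose $p_j\in(0,1)$ by continuity so that $M_j\sim\operatorname{Bin}(n,p_j)$ satisfies $\Pr(M_j\le2s_{j-1})=\delta$. Let $q$ be a prime, sufficiently large in terms of all these quantities.

\emph{The family.} A sample consists of a \emph{flag} in $\{0,\dots,m\}$ and $m$ pairs $(u_l,v_l)\in\FF_q^2$, all independent. A distribution is specified by a \emph{type} $j\in\{0,\dots,m\}$ and polynomials $g_1,\dots,g_m$ over $\FF_q$ of degree below $h$.
\begin{itemize}
\item For type $0$, the parameter is $0$ and the flag is always $0$. For type $j\ge1$, the parameter is $s_j/n$, and the flag is $j$ with probability $p_j$ and $0$ otherwise.
\item For $l\ne j$, the element $u_l$ is uniform and a fair coin is tossed. On heads $v_l=g_l(u_l)$, and on tails $v_l$ is independent and uniform. For $l=j$, the pair is uniform.
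\end{itemize}
We call the $l$th pairs of the $n$ samples \emph{column} $l$.

\emph{Proof of (i).} Let $k=\beta n$. If $k\ge s_m$, output $0$, which is within $\beta$ of every parameter. Otherwise let $j\ge1$ be least with $s_j>k$, and proceed as follows.
\begin{enumerate}
\item If a flag $l\neq0$ occurs more than $k$ times, output $s_l/n$, taking the least such $l$.
\item Otherwise, output $0$ if some polynomial of degree below $h$ fits more than $h+k$ pairs of column $j$, and output $s_j/n$ if none does.
\end{enumerate}
The adversary can create at most $k$ flags, so any output of the first step is exact. Let $l$ be the true type.

If $l>j$, then $k<s_{l-1}$. With probability $1-\delta$ there are more than $2s_{l-1}$ genuine flags $l$. More than $k$ of them survive, and the first step applies.

If $l=j$, the genuine column $j$ is uniform. The probability that two of its $u$-values coincide, or that $h+1$ of its pairs fit a polynomial of degree below $h$, is at most $(n^2+2^n)/q\le\delta$. Outside this event, no such polynomial fits more than $h+k$ observed pairs, and the output is exact.

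If $l<j$, then with probability at least $1-\delta$ the polynomial $g_j$ fits at least $h+w$ genuine pairs of column $j$, hence at least $h+w-k>h+k$ observed ones. The output is then exact or $0$. By the choice of $j$, the parameter is at most $k/n$.

\emph{Proof of (ii).} For type $0$, use level $\alpha_0=\alpha$ and an adversary that does nothing. For type $j\ge1$, use level $\alpha_j=32s_{j-1}/n\in[\alpha,\tau]$ and an adversary that resets all flags to $0$ whenever its budget allows. This event is independent of the columns and has probability $\rho_j=\Pr(M_j\le32s_{j-1})$.

To bound $\rho_j$, write $s=s_{j-1}$. If $np_j\le16s$, Chebyshev's inequality gives $\rho_j\ge1-1/(16s)$. Otherwise, for $i<3s\le n/2$,
\[
\frac{\Pr(M_j=i+1)}{\Pr(M_j=i)}\ge\frac{(n-i)p_j}{i+1}\ge\frac{8s}{3s}\ge2,
\]
and so $\rho_j\ge\Pr(M_j\le3s)\ge2^s\Pr(M_j\le2s)=2^s\delta$. In both cases $1/\rho_j\le1+1/(15s)+2^{-s}/\delta$. Since $s_{j-1}\ge100^{j-1}$,
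\begin{equation}\label{eq:rho}
\sum_{j=1}^m\frac1{\rho_j}\le m+0.07+\frac{0.51}\delta\le m+\frac1\delta .
\end{equation}

Now draw $g_1,\dots,g_m$ independently and uniformly. The worst-case failure probability is at least its average over this draw. The columns remain independent. Under type $j$, a column $l\ne j$ has at most $h$ heads with probability $\eta$. Given such coin outcomes and distinct $u$-values, its $v$-values are independent and uniform. Hence its law conditioned on at most $h$ heads is within total variation distance $n^2/q$ of uniform.

For $S\subseteq\{1,\dots,m\}$, let $\lambda_S$ be the law of data with all flags $0$ and independent columns, where those in $S$ are uniform and the others have the above law conditioned on more than $h$ heads. Let $S$ be random as in Lemma~\ref{lem:amb}. Up to total variation distance $mn^2/q$, the data of type $0$ have law $\E\lambda_S$, and the data of type $j$, given that the flags were reset, have law $\E\lambda_{S\cup\{j\}}$.

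The outputs acceptable for type $j$ form the interval $I_j$ of radius $C\alpha_j$ around its parameter. These intervals are disjoint, since $nI_0\subseteq[-s_1/100,s_1/100]$ and $nI_j=[0.68s_j,1.32s_j]$ for $j\ge1$. Let $a_j(S)$ be the probability that the estimator's output lies in $I_j$ under $\lambda_S$, and let $\epsilon_0$ be its largest failure probability in these scenarios. Lemma~\ref{lem:amb} with $\epsilon=\epsilon_0+mn^2/q$, together with~\eqref{eq:rho}, gives
\[
\epsilon_0+\frac{mn^2}q\ge\frac{\eta m}{1+\eta m+\eta/\delta}=\frac{m\delta}{\delta/\eta+1+m\delta}.
\]
As $\delta/\eta<3$ and $\eta$ does not depend on $q$, taking $q$ large completes the proof.
\end{proof}

Theorem~\ref{thm:lb} shows that both parts of Theorem~\ref{thm:main} are tight. For part (a), suppose that whenever $f(\beta)=\beta$, some estimator has error at most $C(\alpha'+\sigma)$ with probability $1-\delta$ at every level $\alpha'$. Take $\alpha=\lceil\sigma n\rceil/n$, so that this error is at most $2C\alpha'$ for $\alpha'\ge\alpha$. With $m=9$ the failure probability in (ii) exceeds $\delta$, so the theorem's hypothesis must fail:
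\[
\sigma\ge\frac{\tau}{128\,(200C)^9}-\frac2n .
\]
For part (b), take $C=\lceil c\theta\rceil$ and $m$ as large as allowed. Once $\log_\theta\Lambda$ exceeds a constant, every estimator fails at some level $\alpha'\ge\alpha$ with probability $\Omega(\min\{1,\delta\log_\theta\Lambda\})$. This matches the bound that (b) gives for all those levels. Finally, fix $\delta=0.01$ and $C$, let $\alpha=1/n$, and let $n$ grow. Then $m\to\infty$, and the worst-case success probability of every estimator that does not know the level tends to zero.

The adversary's strength was also essential. In Huber's original model, the samples at level $\alpha$ are drawn independently from $(1-\alpha)P+\alpha Q$ for an arbitrary $Q$. Robustness in this model is a weaker hypothesis on the algorithm, and the loss of confidence persists at fixed levels however large $n$ is.

\begin{Theorem}\label{thm:huber}
Fix $\delta\le1/2$, integers $C,m\ge1$, and $\alpha>0$ with $(100C)^m\alpha\le1/(2\ln(3/\delta))$. For all sufficiently large $n$, conclusions (i) and (ii) of Theorem~\ref{thm:lb} hold for some family in Huber's model, with $\alpha'\in[\alpha,1/3]$.
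\end{Theorem}
\begin{proof}
Let $s_j=\alpha(100C)^j$, so that $s_m<1/3$, and let $\alpha_0=\alpha$ and $\alpha_j=32s_{j-1}$ for $j\ge1$. Let $\eta=\delta/3$, define $\xi$ by $(1-\xi)^n=\eta$, and take a prime $q\ge n^3$. A distribution is specified by a type $j$ and polynomials $g_1,\dots,g_m$ over $\FF_q$ of degree below $n$. Its parameter is $0$ if $j=0$ and $s_j$ otherwise. For each $1\le l\le m$, a sample contains a bit, a pair, and a \emph{note}, all independent. For $l\ne j$, the bit is $1$ with probability $\alpha_l$, the pair is $(u,g_l(u))$ for a uniform $u$, and the note is $g_l$ with probability $\xi$ and empty otherwise. For $l=j$, the bit is $0$, the pair is uniform, and the note is empty.

For (i), output $0$ if $\beta\ge s_m$. Otherwise let $j\ge1$ be least with $s_j>\beta$. If for some $l>j$ fewer than $\alpha_ln/2$ samples have bit $l$ equal to $1$, output $s_l$ for the least such $l$. Failing that, output $0$ if some note in column $j$ fits more than half of that column's pairs, and $s_j$ if none does.

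For $l>j$, an observed bit $l$ equals $1$ with probability at most $\beta\le\alpha_l/32$ under type $l$, and at least $2\alpha_l/3$ under the other types. By Hoeffding's inequality, with probability $1-o(1)$, uniformly in $\beta$, $P$, and $Q$, all these tests are correct and most samples are genuine. This settles the types above $j$. Under type $j$, the non-empty notes in column $j$ come from $Q$ and are independent of the genuine pairs, so one of them fits a genuine pair with probability at most $n^2/q=o(1)$. Under a type below $j$, the output $0$ is accurate, and one non-empty genuine note in column $j$ produces it. There is no such note with probability at most
\[
\bigl(1-(1-s_m)\xi\bigr)^n\longrightarrow\eta^{1-s_m}\le\sqrt e\,\delta/3<\delta .
\]

For (ii), leave type $0$ uncorrupted. Corrupt type $j\ge1$ at level $\alpha_j$, taking for $Q$ the distribution $P$ with bit $j$ set to $1$. The bits are then independent of the rest of the data and have the same law under all types. Draw the polynomials uniformly. A column $l\ne j$ has only empty notes with probability $\eta$, and its pairs are then within total variation distance $n^2/q$ of uniform. Define $\lambda_S$ by giving the bits their common law, making the columns in $S$ uniform with empty notes, and conditioning each other column on having a non-empty note. Up to distance $mn^2/q$, the data of types $0$ and $j$ again have laws $\E\lambda_S$ and $\E\lambda_{S\cup\{j\}}$, and the acceptable intervals are again disjoint. Lemma~\ref{lem:amb} with $\rho_j=1$ gives failure probability at least $m\delta/(3+m\delta)-o(1)$.
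\end{proof}

Thus in Huber's model, the factor of order $\log(1/\alpha)$ from the plain union bound cannot be improved as $\alpha\to0$.

Two questions remain. Theorem~\ref{thm:kappalb} uses a worst-case norm and Lemma~\ref{lem:hilbert} the Euclidean one, so for total variation distance the best factor achievable by averaging lies somewhere in $[2,\kappa]$. And the families in Theorems~\ref{thm:lb} and~\ref{thm:huber} were built for the purpose. They limit every universal method, but we do not know whether a standard estimation problem shows the same loss of confidence.

\begin{thebibliography}{KMMO94}

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Cat12]{Cat12} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48, 2012.

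\bibitem[CD19]{CD19} O.~Collier and A.~S. Dalalyan. Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean. \emph{Electron. J. Stat.}, 13, 2019.

\bibitem[CL24]{CL24} Y.~Cherapanamjeri and D.~Lee. Heavy-tailed contamination is easier than adversarial contamination. arXiv:2411.15306, 2024.

\bibitem[DKK$^+$16]{DKK16} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.

\bibitem[DM22]{DM22} A.~S. Dalalyan and A.~Minasyan. All-in-one robust estimator of the Gaussian mean. \emph{Ann. Statist.}, 50, 2022.

\bibitem[GN97]{GN97} A.~Goldenshluger and A.~Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.}, 6, 1997.

\bibitem[GPR67]{GPR67} L.~G. Gubin, B.~T. Polyak, and E.~V. Raik. The method of projections for finding the common point of convex sets. \emph{USSR Comput. Math. Math. Phys.}, 7, 1967.

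\bibitem[Hub64]{Hub64} P.~J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35, 1964.

\bibitem[JOR22]{JOR22} A.~Jain, A.~Orlitsky, and V.~Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453, 2022.

\bibitem[KMMO94]{KMMO94} A.~R. Karlin, M.~S. Manasse, L.~A. McGeoch, and S.~Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica}, 11, 1994.

\bibitem[Lep91]{Lep91} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1991.

\bibitem[LG19]{LG19} H.~Liu and C.~Gao. Density estimation with contamination: minimax rates and theory of adaptation. \emph{Electron. J. Stat.}, 13, 2019.

\bibitem[LG24]{LG24} Y.~Luo and C.~Gao. Adaptive robust confidence intervals. arXiv:2410.22647, 2024.

\bibitem[LRV16]{LRV16} K.~A. Lai, A.~B. Rao, and S.~Vempala. Agnostic estimation of mean and covariance. In \emph{FOCS}, 2016.

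\bibitem[Min18]{Min18} S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 46, 2018.

\bibitem[QV18]{QV18} M.~Qiao and G.~Valiant. Learning discrete distributions from untrusted batches. In \emph{ITCS}, 2018.

\bibitem[Sha79]{Sha79} A.~Shamir. How to share a secret. \emph{Commun. ACM}, 22, 1979.

\end{thebibliography}
\end{document}
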